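\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\id}{\mathbf{id}}
\newcommand{\kk}{\mathcal K}
\newcommand{\Ot}{\widetilde O}

\title{\bf The Optimal Size Exponent of Loop-Gain Stability Criteria\\ for Large-Scale Time Delay Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cyclic small-gain theorem for time delay networks requires one inequality for every cycle. This paper determines how far that hypothesis can be shortened while it keeps the loop form $F<\id$, where the functions $F$ are built from the gains by maxima, sums, positive constant factors and compositions, and subexpressions may be reused. For $k$ subsystems and $m\ge 2k$ links, $k^{19/13+o(1)}m^{10/13}$ compositions are sufficient for every network and necessary for some. For bounded degree the worst case is $k^{29/13+o(1)}$. The upper bound holds for arbitrary nonlinear gains. The lower bound holds already for linear gains, even if the criterion only has to accept those whose cycle gains are all below a positive threshold of its own choosing.
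\end{abstract}

\section{Introduction}

Small-gain theorems reduce the stability of an interconnection to inequalities between the gains of its parts. The nonlinear theorem for two subsystems \cite{JTP} was extended to networks in \cite{DRW,JW}; see the survey \cite{JL}. Tiwari, Wang and Jiang \cite{TWJ} proved a version for time delay systems, in which the gain around every simple cycle must be less than the identity. There may be exponentially many cycles. They observe that one rotation of each cycle suffices, and their proof, which eliminates one subsystem at a time, contains a much shorter equivalent hypothesis with about $k^3/3$ compositions. Dashkovskiy and Kosmykov \cite{DK} gave reduction rules for particular patterns in the graph.

The question of the shortest hypothesis belongs with path problems over semirings, where elimination is classical \cite{Carre}. Elimination remains cubic on symmetric sparse graphs without small separators \cite{LRT}. The Bellman--Ford recursion costs $O(km)$ per starting node \cite{FKR}, which is again cubic over all starting nodes. On the complete graph, $(\min,+)$ circuits for all distances need cubic size \cite{Kerr,Jukna}. For sparse graphs, the lower bounds we know of are at most of order $km$, such as those for path comparisons \cite{KKP} and for non-adaptive single-source relaxation \cite{Epp}.

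Our main contribution is to find the worst-case size of criteria in loop form, up to a factor $k^{o(1)}$, at every density $m\ge2k$. The answer is $km\,(k^2/m)^{3/13}$. On sparse networks this is polynomially above $km$ and polynomially below $k^3$. The form of the criterion matters: if both sides of an inequality may contain gains, then $km$ compositions suffice (Section~\ref{s-two}). We count compositions only, and do not measure the work of checking the resulting scalar inequalities.

Both bounds come from the same fact. Suppose a path is assembled by short extensions at its two ends. With about $\Delta^3km$ compositions one can extend every simple path by about $\Delta^5$ edges, and on suitable graphs no further. The proofs borrow the local lemma in the form of \cite{HSS}, the square-root estimate for increasing subsequences \cite{Ham}, dispersers \cite{Sip}, hitting sets for long paths \cite{UY}, and the recursive good blocks familiar from percolation theory.

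\medskip
{\it Notations.} The class $\kk$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at $0$. We write $F<F'$ if $F(s)<F'(s)$ for all $s>0$. The norm $\|\cdot\|$ is the supremum norm. The symbol $\Ot$ hides a fixed power of $\log k$.

\section{Preliminaries}

Let $G=(V,E)$ be a directed graph on $k$ nodes, without loops. Each edge $e=(j\to i)$ carries a gain $\gamma_e=\gamma_{ij}\in\kk$. An absent edge stands for the zero gain. Consider the network
\begin{equation}\label{e-net}
\dot x_i(t)=f_i\bigl((x_i)_t,\ ((v_j)_t)_{j\to i}\bigr),\qquad v_j=x_j,
\end{equation}
where $(x_i)_t$ is the history of $x_i$ on $[t-\theta,t]$, and each $f_i$ is locally Lipschitz and completely continuous. The network \emph{has the gains} $\gamma_{ij}$ if there are $\sigma_i\in\kk$ such that each subsystem, for all initial histories and all continuous inputs, satisfies
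\[
|x_i(t)|\le\max\Bigl\{\sigma_i(\|(x_i)_0\|),\ \max_{j\to i}\gamma_{ij}(\|v_j\|)\Bigr\}\quad(t\ge0),
\qquad
\limsup_{t\to\infty}|x_i(t)|\le\max_{j\to i}\gamma_{ij}(\|v_j\|).
\]
The gain of a walk $w=e_1\cdots e_n$ is $\gamma_w=\gamma_{e_n}\circ\cdots\circ\gamma_{e_1}$. By \cite{TWJ}, the network is globally asymptotically stable if
\begin{equation}\label{e-sg}
\gamma_C<\id\quad\text{for every simple cycle }C.
\end{equation}
With external inputs the hypothesis on the $\gamma_{ij}$ is the same. By deleting simple cycles one at a time, one sees that \eqref{e-sg} gives $\gamma_w<\id$ for every nonempty closed walk $w$.

\begin{definition}
A \emph{criterion} for $G$ is a finite list of \emph{lines} $F_1,F_2,\dots$, some of which are \emph{marked}. Each line is a gain $\gamma_e$, a fixed function $c\cdot\id$ with $c>0$, or one of
\[
\max\{F_a,F_b\},\qquad F_a+F_b,\qquad F_a\circ F_b,
\]
where $F_a,F_b$ are earlier lines. The criterion \emph{accepts} given gains if $F<\id$ for every marked line $F$. Its \emph{size} is the number of compositions.
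\end{definition}

\begin{definition}
A criterion is \emph{exact} if it accepts precisely the class $\kk$ gains that satisfy \eqref{e-sg}. It is \emph{admissible} if the following hold for linear gains:
\begin{itemize}
\item if it accepts, then every network \eqref{e-net} with these gains is globally asymptotically stable;
\item for some $\rho\in(0,1)$, it accepts whenever $\gamma_C\le\rho\cdot\id$ for all simple cycles $C$.
\end{itemize}
\end{definition}

Exact criteria are admissible. The number $\rho$ may depend on the graph and on the criterion.

We always discard the lines on which no marked line depends. Each line has a set of \emph{words} in the alphabet $E$. The line $\gamma_e$ has the word $e$, and $c\cdot\id$ has the empty word. A maximum or a sum has the words of both arguments. A composition has all concatenations of a word of its inner argument with a word of its outer argument. Thus every word has a binary \emph{parse tree}, whose internal vertices are composition lines, with earlier lines below later ones.

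The \emph{boundary} of an edge $e=(j\to i)$ is $\partial e=\mathbf 1_i-\mathbf 1_j\in\mathbb Z^V$. The boundary of a word is the sum of the boundaries of its letters.

\begin{lemma}\label{l-words}
In an admissible criterion:
\begin{itemize}
\item[(a)] all words of any one line have the same boundary;
\item[(b)] for each simple cycle $C$, some marked line has a word whose set of letters is the edge set of $C$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\gamma_e=c_e\cdot\id$. By induction, the slope of each line is a maximum of polynomials in the $c_e$ with positive coefficients, and the monomials that occur are those of its words.

The slopes $c_e=\rho\exp\langle\partial e,p\rangle$ are accepted for every $p\in\mathbb R^V$. So for a word $w$ of a marked line, $\langle\partial w,p\rangle$ is bounded above in $p$, and $\partial w=0$. If $u,u'$ are words of the same line, then some marked line has words $w_1uw_2$ and $w_1u'w_2$. This proves (a).

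Suppose that no nonempty word of a marked line uses only edges of $C$. Put $c_e=1$ on $C$ and $c_e=\delta$ elsewhere. As $\delta\to0$, the slope of a marked line tends to its largest constant term. That term is less than $1$, since some gains are accepted. So these gains are accepted for small $\delta$. Now let
\[
\dot x_i(t)=-x_i(t)+v_j(t-\theta)\quad\text{for }(j\to i)\in C,
\]
and $\dot x_i=-x_i$ at the other nodes. This network has these gains and a nonzero equilibrium, a contradiction. Hence some marked line has a nonempty word on the edges of $C$. Its boundary is zero, so it uses all of them.
\end{proof}

\section{The Size of Criteria in Loop Form}

Let $k=2^\tau$ and $d=2^\nu$, where $1\le\nu\le\tau$. The nodes of the de Bruijn type graph $G_{k,d}$ are the binary strings of length $\tau$. There is an edge $u\to u'$ if $u\ne u'$ and the last $\tau-\nu$ bits of $u$ are the first $\tau-\nu$ bits of $u'$. All in-degrees and out-degrees are at most $d$.

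\begin{theorem}\label{t-low}
For every $\eta>0$ and all sufficiently large $k$, uniformly in $d$, every admissible criterion for $G_{k,d}$ has size at least $k^{29/13-\eta}d^{10/13}$.
\end{theorem}

\begin{theorem}\label{t-up}
For every $\eta>0$ there is a constant $C_\eta$ with the following property. Every graph with $k$ nodes and at most $m$ edges, where $k\le m\le k^2$, has an exact criterion of size at most $C_\eta k^{19/13+\eta}m^{10/13}$. It uses only the gains, $\id$, maxima and compositions.
\end{theorem}

\begin{corollary}
Let $2k\le m\le k(k-1)$. In the worst case over graphs with $k$ nodes and at most $m$ edges, each of the following equals $k^{19/13+o(1)}m^{10/13}$:
\begin{itemize}
\item the least size of an exact criterion, and the least size of an admissible one;
\item the least number of additions in a $(\min,+)$ circuit that computes all finite distances of the graph, for all real edge weights without negative cycles.
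\end{itemize}
\end{corollary}

\begin{proof}
For the first item, round $k$ and $m/k$ down to powers of two and add isolated nodes.

For the second, give an edge of weight $\omega$ the gain $e^{-\omega}\id$. The circuit then computes the largest gain $F(i,j)$ of a walk from $i$ to $j$, provided all cycle gains are at most $\id$. Mark $\gamma_{ij}\circ F(i,j)$ for each edge $j\to i$ that lies on a cycle. This criterion accepts the linear gains satisfying \eqref{e-sg}. It rejects when the largest cycle gain equals $\id$, and so by monotonicity whenever \eqref{e-sg} fails. It is therefore admissible, and it has at most $m$ extra compositions. The upper bound is attained by the table built in Section~\ref{s-up}.
\end{proof}

\subsection{An Example}

On the complete graph the optimum can be found exactly. The elimination in \cite{TWJ} proceeds as follows. For $n=k,\dots,2$, form $\gamma_{in}\circ\gamma_{nj}$ for all $i,j<n$. Mark it if $i=j$, and otherwise replace $\gamma_{ij}$ by $\max\{\gamma_{ij},\gamma_{in}\circ\gamma_{nj}\}$. The marked words are closed walks and include a rotation of every simple cycle. Since $\gamma_C<\id$ is invariant under rotation, the criterion is exact. Its size is
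\[
\sum_{n=2}^k(n-1)^2=\binom k2+2\binom k3 .
\]

No admissible criterion is smaller, by an argument in the manner of \cite{Kerr}. Let $C$ be a cycle of length two or three, and take the word from Lemma~\ref{l-words}(b). A lowest vertex of its parse tree with two different letters joins a power of one edge to a power of another. By Lemma~\ref{l-words}(a), the line at that vertex determines the two edges, and they determine $C$. So the $\binom k2+2\binom k3$ such cycles need distinct compositions.

\section{Chains and the Lower Bound}

We first prove a statement about lists of triples of nodes, and then apply it to criteria. In this section the graph is $G_{k,d}$, we put $m=kd$, and $k$ is large.

\subsection{Chains on a Cycle}

Fix a list of triples of nodes, with repetitions allowed, and a simple cycle $(v_i)_{i\in\mathbb Z_L}$. Two positions are \emph{separated} if their cyclic distance is at least $\tau$.

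A \emph{step} extends an arc of the cycle at one end, by at least $1$ and at most $4\tau$ edges. The end that stays fixed is the \emph{pivot}. The triple of the step consists of the nodes at the pivot, at the old position of the moving end, and at its new position. A \emph{chain} is a sequence of successive steps whose triples form a subsequence of the list, and whose arcs all have more than $4\tau$ and at most $2L/3$ edges. In particular, every position taken by one end is separated from every position taken by the other.

\begin{proposition}\label{p-chain}
Let $0<\eta<1/2$, and let $k$ be sufficiently large in terms of $\eta$. For every list of $N\le k^{29/13-\eta}d^{10/13}$ triples there is a simple cycle of length $L\ge\tau^2$ such that:
\begin{itemize}
\item[(i)] no three pairwise separated positions carry a listed triple;
\item[(ii)] every chain moves each end by less than $L/7$.
\end{itemize}
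\end{proposition}

The cycle will be random. Take a uniformly random cyclic string of $\nu L$ bits, where $L\ge3\tau$, and let $v_i$ consist of the $\tau$ bits starting at bit $\nu i$. If the $v_i$ are distinct, they form a simple cycle. Separated positions use disjoint bits. For $i\ne j$ we have $\Pr(v_i=v_j)=1/k$. Moreover, $(v_i,v_j)$ takes any given value with probability at most $1/m$, since it involves at least $\tau+\nu$ bits. The following lemma is proved in Appendix A.

\begin{lemma}\label{l-lll}
Let $H\subset V^3$ and $V_i\subset V$, $i\in\mathbb Z_L$, satisfy
\[
\tau\Bigl(\frac Lk+\frac{L^2|H|}{k^3}+\max_i\frac{|V_i|}k\Bigr)\le\frac1{72}.
\]
With positive probability the $v_i$ are distinct, $v_i\notin V_i$ for all $i$, and no three pairwise separated positions carry a triple of $H$. Conditioning on this multiplies the probability of any event determined by $n$ of the $v_i$ by at most $2^n$.
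\end{lemma}

\subsection{Proof of Proposition \ref{p-chain}}

Let $c$ be a large absolute constant, fixed at the end. Put
\[
\varepsilon=\frac{\eta}{2c+12},\qquad \lambda=k^\varepsilon,\qquad r=\lceil30/\varepsilon\rceil,\qquad\kappa=\tau^3,
\]
\[
\Delta=\bigl\lceil\lambda(k/d)^{1/13}\bigr\rceil,\qquad Z=\lceil\lambda^c\rceil\Delta^3,\qquad L=21\Delta^2Z .
\]
We write $A\lesssim B$ if $A\le\lambda^{c'}B$ for all large $k$, where $c'$ is an absolute constant that does not depend on $c$. This notation absorbs $r$ and fixed powers of $\tau$.

Give the $n$th entry of the list the \emph{time} $n\lambda/(km)$. All times lie in $[0,\Delta^3]$, and the steps of a chain have increasing times. The \emph{load} of a node $v$ in a time interval $I$ is
\[
\mu_v(I)=\frac\lambda m\,\#\{\text{entries with first component $v$ and time in $I$}\}.
\]
Counting the entries with time in $I$ gives
\begin{equation}\label{e-load}
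\frac1k\sum_v\mu_v(I)\le|I|+\frac1k .
\end{equation}

{\it Step 1: the choice of the cycle.} Divide the positions into $21\Delta^2$ consecutive \emph{zones} of length $Z$. For $0\le j<\Delta^2$ let $I_j=[j\Delta,(j+1)\Delta]$, and read the index modulo $\Delta^2$. For a position $i$ in zone $j$, let $V_i$ be the set of nodes $v$ such that
\[
\mu_v(I)>\lambda|I|\quad\text{for some }I\in\{I_j,\ I_{-j},\ [0,\Delta^3]\}.
\]
By \eqref{e-load}, $|V_i|\le6k/\lambda$. Also $\tau L/k\to0$ and $\tau L^2N/k^3\le\lambda^{2c+11}k^{-\eta}\to0$. So Lemma~\ref{l-lll} applies, with $H$ the set of listed triples. The conditioned cycle is simple and satisfies (i).

A \emph{run} of a chain is a maximal sequence of consecutive steps that move the same end. Its \emph{length} is the distance moved. We claim that the following hold with conditional probability tending to $1$.
\begin{itemize}
\item[(P1)] For every set of the form $W=\{v:\mu_v(I)\ge z\}$, every arc of $Y$ positions has at most $\lambda(1+Y|W|/k)$ positions with nodes in $W$.
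\item[(P2)] Every run with pivot node $v$ and times in $I$ has length at most $\kappa(1+\mu_v(I))$.
\item[(P3)] No chain has $4r\tau$ consecutive runs, all shorter than $2\kappa$, within a time interval of length $1$.
\end{itemize}
In the union bounds below we use $L\le k$, $N\le k^3$ and $\lambda^r\ge k^{30}$.

For (P1), there are at most $k^{10}$ such sets $W$. We may assume that $0<|W|\le k/\sqrt\lambda$, since otherwise the claim is trivial. Let $Y_0=\lfloor k/(\sqrt\lambda|W|)\rfloor$. The probability that some arc of at most $Y_0$ positions has $r$ pairwise separated positions with nodes in $W$ is at most $L(2/\sqrt\lambda)^r=o(k^{-10})$. If there is no such arc, each arc of at most $Y_0$ positions has at most $2r\tau$ positions with nodes in $W$. Covering a longer arc by such arcs gives (P1).

For (P2), call a \emph{group} a set of $\lfloor m/\lambda\rfloor$ entries that are consecutive among those with a given first component, or all the remaining ones if fewer remain. There are at most $N$ groups. Suppose a run has $2r\tau$ consecutive steps in one group, and select every $(2\tau)$th of them. The $r$ pairs of old and new positions lie in an arc of at most $\tau^3$ positions, and different pairs use disjoint bits. Before conditioning, each pair matches the last two components of some entry of the group with probability at most $1/\lambda$. So the total conditional probability is at most $NL\tau^{6r}(4/\lambda)^r=o(1)$. The entries counted by $\mu_v(I)$ are covered by at most $1+2\mu_v(I)$ groups. The length of the run is therefore at most $8r\tau^2(1+2\mu_v(I))$, which gives (P2).

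For (P3), select a step from every $(4\tau)$th run. Runs alternate between the ends, so the $r$ selected steps use disjoint bits. Their positions lie in two arcs of at most $\tau^5$ positions. A time interval of length $1$ contains at most $2km/\lambda$ entries. Before conditioning, the triple of a step takes a given value with probability at most $1/(km)$. The interval may be taken to start at an entry. So the total conditional probability is at most $NL^2(2\tau^5)^{3r}(16/\lambda)^r=o(1)$.

Fix a cycle with all these properties.

\medskip
{\it Step 2: two estimates for every chain.} Name the ends the $X$-end and the $Y$-end, in either order. Consider a chain whose times lie in an interval of length $T\ge1$, and which moves the ends by $X$ and $Y$. An $X$-run is a run that moves the $X$-end. We claim that
\begin{equation}\label{e-count}
\#\{X\text{-runs of length at least }B\}\lesssim1+\sqrt{YT/B}\qquad(B\ge2\kappa).
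\end{equation}
Divide the time interval into $n$ equal parts. At most $n$ runs are not contained in one part. By (P2), a run of length at least $B$ inside a part $J$ has its pivot node in
\[
W=\{v:\mu_v(J)\ge B/(2\kappa)\}.
\]
By \eqref{e-load}, $|W|/k\lesssim T/(nB)+1/k$. Different $X$-runs have different pivots. Those in $J$ lie in an arc of $Y_J+1$ positions, where $Y_J$ is the distance moved by the $Y$-end during $J$. Apply (P1) and sum over $J$, using $\sum_JY_J=Y\le k$. The number of runs is $\lesssim n+YT/(nB)$. Taking $n=1+\lfloor\sqrt{YT/B}\rfloor$ proves \eqref{e-count}.

Next, if all $X$-runs have length at most $B$, where $B\ge1$, then
\begin{equation}\label{e-speed}
X\lesssim B+T+\sqrt{YTB}.
\end{equation}
Call a run long if its length is at least $2\kappa$, and short otherwise. Summing \eqref{e-count} over dyadic ranges of lengths shows that the long $X$-runs contribute $\lesssim B+\sqrt{YTB}$. The number of long runs at the two ends is $\lesssim1+\sqrt{XT}+\sqrt{YT}$. Cut the chain at the long runs and at integer times. By (P3), each remaining piece has fewer than $4r\tau$ runs. So the short runs contribute $\lesssim T+\sqrt{XT}+\sqrt{YT}$. Hence
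\[
X\lesssim B+T+\sqrt{YTB}+\sqrt{XT},
\]
and solving for $X$ gives \eqref{e-speed}.

\medskip
{\it Step 3: crossing a zone.} Suppose a chain moves one end, say the $X$-end, by at least $L/7=3\Delta^2Z$. Label zone $j$ by $j$ or by $-j$ modulo $\Delta^2$, so that the labels increase in the direction of motion. The $X$-end enters and leaves consecutive zones with labels $0,1,\dots,\Delta^2-1$. Let $t_j$ be the time at which it leaves the one with label $j$. Since $t_{\Delta^2-1}\le\Delta^3$, there is a least $j$ with $t_j\le(j+1)\Delta$. That zone is entered no earlier than time $j\Delta$.

Restrict the chain to the steps between entering and leaving this zone. Their times lie in $I_j$, and now $X\ge Z-8\tau$. By (P2) and the choice of the sets $V_i$, every $Y$-run has length $\lesssim\Delta$, and every $X$-run has length $\lesssim\Delta^3$.

Remove the $X$-runs longer than $\Delta$. By \eqref{e-count} with $B=T=\Delta$, there are $\lesssim1+\sqrt Y$ of them. Cut what remains at integer times. This gives $\lesssim\Delta+\sqrt Y$ pieces, in which all runs have length $\lesssim\Delta$. If a piece moves the ends by $X'$ and $Y'$, then \eqref{e-speed} at both ends, with $T=1$, gives
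\[
X'+Y'\lesssim\Delta+\sqrt{(X'+Y')\Delta},\qquad\text{so}\qquad X'+Y'\lesssim\Delta .
\]
The removed runs do not move the $Y$-end. Hence $Y\lesssim\Delta(\Delta+\sqrt Y)$, that is, $Y\lesssim\Delta^2$. A last use of \eqref{e-speed} gives
\[
X\lesssim\Delta^3+\Delta+\sqrt{\Delta^2\cdot\Delta\cdot\Delta^3}\lesssim\Delta^3 .
\]
Thus $X\le\lambda^{c'}\Delta^3$ with $c'$ independent of $c$. For $c=c'+1$ this contradicts $X\ge Z-8\tau$, and (ii) follows.\qed

\subsection{Proof of Theorem \ref{t-low}}

We may assume $\eta<1$. Suppose an admissible criterion has size $S<k^{29/13-\eta}d^{10/13}$. For a composition line $g$, let $U_g\subset V$ be the union of the supports of the boundaries of its two arguments. This is well defined by Lemma~\ref{l-words}(a). Choose a subset $U'_g\subset U_g$ of size $\min\{|U_g|,4\tau\}$.

Go through the composition lines in order. For each $g$, list all triples in $(U'_g)^3$, and then list them once more. The list has at most $128\tau^3S$ entries, so Proposition~\ref{p-chain} applies with $\eta/2$. Let $C$ be the resulting cycle. Take a parse tree of the word given for $C$ by Lemma~\ref{l-words}(b).

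If $g$ occurs in this tree, then $U_g$ consists of nodes of $C$. By (i), a maximal separated subset of $U'_g$ has at most two elements. So $U'_g$ is covered by two arcs of $2\tau-1$ positions. In particular $|U'_g|<4\tau$, and therefore $U'_g=U_g$.

For a word $u$ in the tree, let $E(u)$ be its set of letters. The multiplicities in $u$ of two consecutive edges of $C$ differ exactly when their common node lies in the support of $\partial u$. Descend from the root, always to a child with larger $|E(u)|$, until for the first time $|E(u)|\le2L/3$. At that point $|E(u)|>L/3$.

Now consider any vertex with word $u$ such that $8\tau<|E(u)|\le2L/3$, and let $g$ be its line. The arcs that cover $U_g$ contain fewer than $4\tau$ edges. The other edges of $C$ form at most two arcs, and on each of them both children have constant multiplicity. By the bounds on $|E(u)|$, exactly one of these arcs, say $P$, lies in $E(u)$. Hence $|E(u)\setminus P|<4\tau<|P|$, and $P\subset E(u')$ for some child $u'$.

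Write $A(u)$ for the longest arc contained in $E(u)$. Then
\[
P\subset A(u')\subset A(u),\qquad|A(u)\setminus A(u')|<4\tau .
\]
The end nodes of $A(u)$ and $A(u')$ lie in the supports of $\partial u$ and $\partial u'$, and hence in $U_g$. So $A(u')$ extends to $A(u)$ by at most two steps, whose triples occur in order in the part of the list that belongs to $g$.

Continue the descent through such children $u'$ until at most $8\tau$ letters remain. Read upward, the arcs form a chain from an arc of at most $8\tau$ edges to one of at least $L/3-4\tau$ edges. One end moves by at least $L/6-6\tau\ge L/7$, contrary to (ii).\qed

\section{Schedules and the Upper Bound}

\subsection{Extending All Paths}

We maintain a table of lines $F(i,j)$, each of which is the maximum of the gains of some walks from $i$ to $j$. These walks are called \emph{stored}. Initially $F(i,i)=\id$, and the other entries are empty. Terms involving an empty entry are omitted. For $v\in V$ there are two operations, each using at most $m$ compositions:
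\begin{align*}
\mathsf X_v:&\quad F(v,i)\leftarrow\max\{F(v,i),\ \gamma_{ij}\circ F(v,j)\}\quad\text{for all edges }j\to i,\\
\mathsf Y_v:&\quad F(j,v)\leftarrow\max\{F(j,v),\ F(i,v)\circ\gamma_{ij}\}\quad\text{for all edges }j\to i.
\end{align*}
A \emph{schedule} is a fixed sequence of operations. Its \emph{cost} is their number divided by $k$.

\begin{proposition}\label{p-ext}
Fix an integer $h\ge1$ and put $\alpha=(3+1/h)/5$. For every $1\le n\le k$ there is a schedule of cost $\Ot(n^\alpha)$ with the following property. If a simple path is obtained from a stored path by adding between $n$ and $9n$ edges at each end, then it is stored after the schedule.
\end{proposition}

Constants in this section may depend on $h$. Follow a stored subpath as it grows inside a given simple path. Call its terminal end the $X$-end and its initial end the $Y$-end. If the $Y$-end is at $v$, then $\mathsf X_v$ lets the $X$-end advance by one edge, and symmetrically for $\mathsf Y_v$. Stored walks are never lost, so any advance may be declined.

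An \emph{$X$-round} applies every $\mathsf X_v$ once. It costs $1$ and always lets the $X$-end advance by one. An \emph{$X$-burst of length $b$ from $B\subset V$} applies $\mathsf X_v$ exactly $b$ times for each $v\in B$. It costs $b|B|/k$, and it lets the $X$-end advance by any amount up to $b$ if the $Y$-end is in $B$. We define $Y$-rounds and $Y$-bursts in the same way.

The arguments below use only that any $k$ consecutive nodes met by an end are distinct. We may therefore continue the sequence of nodes ahead of each end to an infinite one, by completing it to a permutation of $V$ and repeating it. In the proof of Proposition~\ref{p-ext} the ends never leave the true path.

We use the standard existence result for dispersers.

\begin{lemma}\label{l-disp}
Fix $\delta>0$. For $1\le a\le k$ and $T\le k^2$ there are sets $B_1,\dots,B_T\subset V$ of size $O((k/a)\log k)$ such that every set of $a$ nodes is disjoint from at most $\delta a$ of them.
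\end{lemma}

\begin{proof}
Let $C=3+1/\delta$, and form each $B_t$ from $\lceil C(k/a)\ln k\rceil$ independent uniform nodes. A given set of $a$ nodes misses $B_t$ with probability at most $k^{-C}$. With $j=\lfloor\delta a\rfloor+1$, the probability of failure is at most $k^aT^jk^{-Cj}<1$.
\end{proof}

We call such a sequence of sets an \emph{$a$-family}. We also use the following \emph{diagonal principle}. If an $n\times2n$ array has at most $\beta n^2$ bad cells, then one of the $n$ disjoint diagonals $\{(j,j+o):1\le j\le n\}$, $0\le o<n$, has at most $\beta n$ bad cells.

\begin{lemma}\label{l-slow}
For $1\le s\le k$ there is a schedule of cost $\Ot(s^2)$ that lets the $Y$-end advance by any prescribed amount up to $s^3$, while the $X$-end advances by at most $s^2$.
\end{lemma}

\begin{proof}
Take an $s$-family $B_1,\dots,B_{2s}$ with $\delta=1/2$. Stage $t$ consists of $2s$ $X$-rounds, followed by a $Y$-burst of length $2s^2$ from $B_t$. Divide the $s^2$ nodes ahead of the $X$-end into $s$ blocks of $s$ nodes. By the diagonal principle there is an $o$ such that block $j$ meets $B_{j+o}$ for at least $s/2$ values of $j$. In stage $j+o$, move the $X$-end into block $j$, to a node of $B_{j+o}$ if there is one. The bursts available to the $Y$-end have total length at least $s^3$.
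\end{proof}

\begin{lemma}\label{l-fast}
Let $\Delta=(2M)^h$, where $M\ge2$ is an integer and $\Delta^3\le k$. There is a schedule of cost $\Ot(M\Delta^3)$ with the following property. For every integer $0\le z\le\Delta^5$, it lets the $X$-end advance by an amount between $z$ and $z+O(\Delta^4)$, while the $Y$-end advances by $O(\Delta^4)$.
\end{lemma}

\begin{proof}
The $X$-end will take about $\Delta^2$ bursts of length about $\Delta^3$. Between them, the two ends exchange shorter bursts, which carry the $Y$-end to the node from which the next long burst is issued. Put
\[
D=M^h,\quad\delta=2^{-h-3},\quad w=2(h+1)\Delta,\quad a_\ell=M^\ell\Delta\ \ (0\le\ell\le h),\quad\Lambda=(w+1)a_h\le3\Delta^3 .
\]

{\it The schedule.} There are $2\Delta$ \emph{phases}, each of $3\Delta$ \emph{periods}, each of $2\Delta$ \emph{ticks}. Choose a $\Delta$-family $(A_t)$ and $a_\ell$-families $(B^\ell_t)$, all indexed by the ticks of the whole schedule. Choose also an $a_h$-family $(B^*_\pi)$ indexed by its periods.
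\begin{itemize}
\item A phase begins with the schedule of Lemma~\ref{l-slow} for $s=2\Delta$, followed by $2\Delta^2$ $X$-rounds.
\item Tick $t$ consists of a $Y$-burst of length $2w$ from $A_t$, followed, for each $\ell$, by an $X$-burst of length $(2M)^{\ell+1}\Delta$ from $B_t^\ell$.
\item Period $\pi$ ends with an $X$-burst of length $5\Delta^3$ from $B^*_\pi$.
\end{itemize}
These items cost $\Ot(\Delta^2)$ per phase, $\Ot(M)$ per tick and $\Ot(\Delta)$ per period. The total is $\Ot(M\Delta^3)$.

\medskip
{\it Choice of phases.} Starting at the $Y$-end, mark off $\Delta$ consecutive \emph{segments} of $\Lambda$ positions. Number the positions of a segment from $0$. For each $\ell$, partition it into \emph{$\ell$-blocks} of $a_\ell$ consecutive positions. For $1\le p\le\Delta$, its $p$th \emph{landing block} is the $h$-block that starts at $wpD$.

A tick $t$ is \emph{clean} for a segment if, for every $\ell$, the set $B_t^\ell$ meets every $\ell$-block of the segment. At most $(h+1)\delta\Lambda$ ticks are not clean. A \emph{miss} is a pair consisting of a landing block and a period $\pi$ such that $B^*_\pi$ does not meet the block. A segment has at most $\Delta\cdot\delta a_h\le\delta\Delta^3$ misses.

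A phase is \emph{good} for a segment if it has at most $\Delta^2$ ticks that are not clean, and at most $\Delta^2/2$ misses. For each segment, at most $(3h+5)\delta\Delta\le\Delta/2$ phases are not good. By the diagonal principle, we can assign the segments to consecutive phases so that at least $\Delta/2$ of them receive a good phase.

At the beginning of each assigned phase, use Lemma~\ref{l-slow} to bring the $Y$-end to position $0$ of its segment. If the phase is not good, make no other move in it. From now on consider a good phase.

\medskip
{\it Choice of periods.} At least $2\Delta$ periods of the phase contain $\Delta$ clean ticks. By the diagonal principle, there are periods $\pi_1<\dots<\pi_\Delta$ among them such that $B^*_{\pi_p}$ meets the $p$th landing block for at least $\Delta/2$ values of $p$. Call these values \emph{hits}. For a hit $p$, let $z_p$ be any integer in $[0,4\Delta^3]$. For other $p$, let $z_p=0$.

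\medskip
{\it Positions of the $X$-end.} We choose clean ticks $t_1<\dots<t_{\Delta D}$ and positions $\xi_1<\dots<\xi_{\Delta D}$, with the node at $\xi_i$ in $A_{t_i}$. Let $\xi_0$ be the position of the $X$-end after the use of Lemma~\ref{l-slow}, and let $z_0=0$. The indices $(p-1)D<i\le pD$ are treated together, for $p=1,\dots,\Delta$ in turn.

Divide the $2\Delta^2$ positions that follow $\xi_{(p-1)D}+z_{p-1}$ into $2\Delta$ blocks of length $\Delta$. Take $\Delta$ clean ticks of period $\pi_p$. In the array of ticks and blocks, call a cell bad if $A_t$ does not meet the block. There are at most $2\delta\Delta^2$ bad cells, so some diagonal has at most $2\delta\Delta<D$ of them.

Regard the cells of this diagonal, in order, as the leaves of a complete $2M$-ary tree of height $h$. Call an internal vertex bad if more than $M$ of its children are bad. A bad root would require more than $M^h=D$ bad leaves, so the root is not bad. The tree therefore contains a complete $M$-ary subtree of height $h$ with no bad leaf. Its $D$ leaves supply the ticks $t_i$ and the positions $\xi_i$.

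Let the \emph{level} of an index $i\ge1$ be the largest $\ell\le h$ such that $M^\ell$ divides $i$. If $i$ has level $\ell<h$, then the leaves $i$ and $i+1$ have a common ancestor at height $\ell+1$. Hence
\begin{equation}\label{e-gaps}
\xi_{i+1}-\xi_i\le(2M)^{\ell+1}\Delta\quad(\text{level }\ell<h),\qquad
\xi_{pD+1}-\xi_{pD}\le z_p+2\Delta^2\quad(0\le p<\Delta).
\end{equation}
Put also $\xi_{\Delta D+1}=\xi_{\Delta D}+z_\Delta$.

\medskip
{\it Positions of the $Y$-end.} Let $\zeta_0=0$, and start from the function $\varphi(i)=wi$ on $[0,\Delta D]$. For $\ell=h,h-1,\dots,0$, do the following. For each index $i$ of level $\ell$, choose $\zeta_i$ in the $\ell$-block that contains $\lfloor\varphi(i)\rfloor$. If $i=pD$ for a hit $p$, this block is the $p$th landing block, and we take the node at $\zeta_i$ in $B^*_{\pi_p}$. Otherwise we take it in $B^\ell_{t_i}$, which is possible because $t_i$ is clean. Then replace $\varphi$ by the piecewise linear interpolant of the values $\zeta_i$ at the multiples of $M^\ell$.

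Each replacement changes the slopes of $\varphi$ by at most $2a_\ell/M^\ell=2\Delta$. There are $h+1$ replacements, so all slopes stay in $[0,2w]$. In particular $\varphi$ stays nondecreasing, with values in $[0,\Lambda)$, and all the blocks used lie in the segment. At the end,
\begin{equation}\label{e-inc}
0\le\zeta_i-\zeta_{i-1}\le2w\quad\text{for all }i.
\end{equation}

{\it The motion.} The $X$-rounds of the phase bring the $X$-end to $\xi_1$. At tick $t_i$ the $X$-end is at $\xi_i$, whose node lies in $A_{t_i}$. By \eqref{e-inc}, the $Y$-burst of that tick takes the $Y$-end from $\zeta_{i-1}$ to $\zeta_i$. By \eqref{e-gaps}, the $X$-end can then move to $\xi_{i+1}$. It uses the burst from $B^*_{\pi_p}$ if $i=pD$ for a hit $p$. Otherwise it uses the burst from $B^\ell_{t_i}$, where $\ell$ is the level of $i$.

In a good phase the $X$-end thus advances by $\sum_pz_p$ plus a nonnegative amount $O(\Delta^3)$. In any other phase it advances by $O(\Delta^2)$. There are at least $\Delta^2/4$ hits in all, and they do not depend on the numbers $z_p$. So these numbers can be chosen with total sum $z$. The $Y$-end advances by at most $\Delta\Lambda=O(\Delta^4)$.
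\end{proof}

\subsection{Proof of Proposition \ref{p-ext}}

For $n$ below a constant $n_0$, use $9n$ rounds at each end. For $n\ge n_0$, take the least $M\ge2$ with $\Delta^5\ge9n$. Then $\Delta=O(n^{1/5})$, and the schedule of Lemma~\ref{l-fast} costs $\Ot(n^\alpha)$. Put $n'=\lfloor n/4\rfloor$. If $n_0$ is large, then $\Delta^3\le k$, and the terms $O(\Delta^4)$ in that lemma are at most $n'/2$.

Apply Lemma~\ref{l-fast}, with $z$ equal to the remaining distance of the $X$-end minus $2n'$. Then do the same with the roles of the ends exchanged. Both remaining distances now lie in $[n',2n']$. Finish with the schedule for $n'$. The costs form a geometric series.\qed

\subsection{Proof of Theorem \ref{t-up}}\label{s-up}

Let $n=\lceil(k^2/m)^{5/13}\rceil$. Form a set $H\subset V^3$ from $\lceil4k^3n^{-2}\ln k\rceil$ independent uniform triples. A given product of three sets of $n$ nodes is missed with probability at most $k^{-4n}$, and there are at most $k^{3n}$ such products. So we can fix an $H$ that meets all of them.

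First run one round, and then the schedules of Proposition~\ref{p-ext} for all powers of two up to $\min\{10n,k\}$. Every simple path with at most $20n$ edges is now stored, since it grows from a middle node.

Next repeat the following stage. For all $(i,l,j)\in H$, set
\[
F(i,j)\leftarrow\max\{F(i,j),\ F(l,j)\circ F(i,l)\},
\]
and then run the schedule for $n$.

Suppose that all simple paths with at most $\ell$ edges are stored before a stage, where $\ell\ge20n$. Let $v_0\cdots v_q$ be a simple path with $\ell<q\le3\ell/2$. There is a triple $(v_a,v_b,v_c)\in H$ with
\[
n\le a<2n,\qquad\lfloor q/2\rfloor\le b<\lfloor q/2\rfloor+n,\qquad q-2n<c\le q-n .
\]
The paths $v_a\cdots v_b$ and $v_b\cdots v_c$ are stored. The stage joins them and then extends the result to the whole path. After $O(\log k)$ stages, all simple paths are stored.

Finally, mark $\gamma_{ij}\circ F(i,j)$ for every edge $j\to i$ with $F(i,j)$ nonempty. Each marked line is a maximum of gains of nonempty closed walks, and every simple cycle occurs among these walks. So the criterion is exact. Its size is
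\[
\Ot\bigl(km\,n^\alpha+k^3/n^2\bigr)=\Ot\bigl(k^{19/13+1/h}m^{10/13}\bigr).
\]
It remains to take $h>1/\eta$.\qed

\section{A Remark on Two-Sided Criteria}\label{s-two}

Theorem~\ref{t-low} does not extend to inequalities with gains on both sides. Define
\[
F_i^0=\id,\qquad F_i^{n+1}=\max_{j\to i}\gamma_{ij}\circ F_j^n,\qquad Q_i=\max_{n<k}F_i^n ,
\]
where an empty maximum is zero. The functions $Q_i$ are those used by Karafyllis and Jiang \cite{KJ}. The Bellman--Ford test takes the following form: \eqref{e-sg} holds if and only if $F_i^k<Q_i$ for all $i$.

Indeed, a walk with $k$ edges contains a simple cycle, and under \eqref{e-sg} deleting that cycle strictly increases the gain. Conversely, suppose $F_i^k<Q_i$ for all $i$. Replace the first $k$ edges of a walk repeatedly by a shorter walk with the same end and a larger value at $s$. This shows that $\gamma_w(s)<Q_i(s)$ for every walk $w$ that ends at $i$ and has at least $k$ edges. Now suppose $\gamma_C(z)\ge z>0$ for a cycle $C$ at $i$. Since $Q_i\ge\id$, we can write $z=Q_i(s)=\gamma_P(s)$ for a walk $P$ ending at $i$. The walk $PC^k$ gives a contradiction.

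This test uses at most $km$ compositions. So on $G_{k,2}$ the same stability condition can be written with $2k^2$ compositions in two-sided form, while it needs $k^{29/13+o(1)}$ in loop form.

\section{Conclusion}

The hypothesis of the cyclic small-gain theorem can be written in loop form with $k^{19/13+o(1)}m^{10/13}$ compositions. For $m\ge2k$, no admissible criterion improves on this in the worst case by more than a factor $k^{o(1)}$. Elimination is exactly optimal on the complete graph. Our short criteria are obtained by random choices, and we have not tried to make their constants practical. It remains open whether the factor $k^{o(1)}$ can be replaced by a power of $\log k$, and what the optimal size is when inverses of gains are allowed.

\section*{Appendix A}

Here we prove Lemma~\ref{l-lll}. We use the Lov\'asz local lemma in the following form \cite{HSS}. Let finitely many bad events $A$ be determined by independent random variables, and write $A\sim B$ if $A$ and $B$ are different events that share a variable. Suppose that numbers $x_A\in(0,1)$ satisfy
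\[
\Pr(A)\le x_A\prod_{A'\sim A}(1-x_{A'})
\]
for every bad event $A$, the product being over bad events. Then with positive probability no bad event occurs, and every event $B$ determined by the variables satisfies
\[
\Pr(B\mid\text{no bad event})\le\Pr(B)\prod_{A\sim B}(1-x_A)^{-1}.
\]

\begin{proof}[Proof of Lemma \ref{l-lll}]
The variables are the bits of the string. The bad events are $v_i=v_j$ for $i\ne j$, $v_i\in V_i$, and $(v_i,v_j,v_l)\in H$ for pairwise separated $i,j,l$. Omit those of probability zero, and put $x_A=2\Pr(A)$.

The bad events that involve a given position have total probability at most
\[
\frac Lk+\frac{3L^2|H|}{k^3}+\max_i\frac{|V_i|}k\le\frac1{24\tau}.
\]
Each $v_i$ shares bits with fewer than $2\tau$ of the $v_j$. So the numbers $x_A$ of the bad events that share a bit with a given $v_i$ sum to at most $1/6$. A bad event involves at most three positions, so the product in the hypothesis is at least $1/2$, as required. For an event $B$ determined by $n$ positions, $\prod_{A\sim B}(1-x_A)\ge(5/6)^n\ge2^{-n}$.
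\end{proof}

\end{document}
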